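# Minimum information vine distributions - existence, uniqueness and complexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** vine, conditional rank correlation, relative information, maximum entropy, copula, symmetry breaking.
**Mathematics Subject Classification:** 62B10, 62H05, 62H20, 49J45, 68Q17.

**Abstract**

On a regular vine an expert may prescribe conditional rank correlations as functions of the conditioning variables. Bedford and Cooke stated that the least informative distribution meeting such a specification is found by placing a minimum information copula on each edge. This is true for constant correlations. We show that it fails in general from four variables on, and we determine its range of validity. Marginals are assumed continuous, and correlations bounded away from ±1.

The edge-by-edge rule is guaranteed to work exactly when each correlation is allowed to depend on at most one variable. A unique minimizer is guaranteed exactly when each is allowed to depend on at most one variable or on two neighbours in the first tree. Every regular vine on $n\ge5$ elements carries a smooth specification with a continuum of minimizers, and another with no minimizer at all. The minimum information is NP-hard to approximate within a factor $n^{2-\varepsilon}$. On the other hand, there is a unique minimizer for a generic bounded measurable correlation function on the top edge, and also whenever all correlations are at most a small constant times $n^{-4}$ in absolute value.

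## 1. Introduction

Vines were introduced in [2] as a means of turning expert judgement into a joint distribution. The expert supplies marginals and, for each edge, a conditional rank correlation, which may vary with the conditioning variables. Many distributions agree with these data, and one selects the distribution having least information relative to independence. The main result of [2] asserts that this is achieved by taking the minimum information copula on every edge, for every value of the conditioning variables. (See Theorem 12 there, and Theorem 5 and Corollary 2 for general constraints. Our numbering follows the manuscript of 21 August 2001.)

The argument rests on a correct formula, which writes the information as a sum of expected informations of conditional copulae. But the expectations depend on the copulae lower in the vine. A lower copula can therefore save information by moving probability away from places where a higher correlation is strong.

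For example, take four uniform variables with first tree $1-2-3-4$. Let $\sigma(x)=1$ if $|x-\frac12|<\frac14$, and $\sigma(x)=-1$ otherwise. Prescribe $r_{14|23}=R\neq0$ where $\sigma(x_2)\ne\sigma(x_3)$, and zero in all other cases and on all other edges. Write $J$ for the least information of a copula with rank correlation $R$. The rule of [2] makes $X_2$ and $X_3$ independent and has information $J/2$. We shall see that the true minimum is

$$\frac J2-\log\cosh\frac J2<\log2. \tag{1.1}$$

The rule is thus not optimal for any $R\ne0$, and its excess tends to infinity as $R\to1$.

This raises a question which appears not to have been asked: does an expert's specification determine a least informative distribution at all? Suppose that correlations may be arbitrary functions on the first $k$ trees of a regular vine and are constant on the others. The answer depends on $k$ alone.

| | Edge-by-edge rule always optimal | Minimizer always exists | Never more than one minimizer |
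|---|---|---|---|
| $k\le2$ | yes | yes | yes |
| $k=3$ | no | yes | yes |
| $k\ge4$ | no | no | no |

The failure of existence is the least expected entry, since the information is bounded below and has compact sublevel sets. It happens with five variables, five zero correlations, three constant ones, and a single smooth non-constant one. Two of the variables play symmetric roles. For each value of a third variable it pays to break this symmetry, in one direction or the other. The marginals require the two directions to be balanced, and the balance can be approached by ever faster alternation but never reached.

Section 2 fixes notation. Section 3 solves the specifications that reduce to bivariate problems. Section 4 constructs specifications with many minimizers and with none, and Section 5 deduces the classification. Section 6 treats computational complexity. Section 7 gives two conditions under which a unique minimizer exists on any regular vine.

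Minimum information distributions under linear constraints are well understood [5, 11, 4, 13], and such copulae are used edge by edge in [3]. A conditional rank correlation is not a linear constraint on the joint distribution. Other nonlinear constraints, on bivariate copulae, are studied in [9] and [16]; the latter proves uniqueness for checkerboard copulae with small Kendall's tau. That a conditional constraint can shift the probability of the conditioning event is familiar from van Fraassen's Judy Benjamin problem [7], and (1.1) is an effect of this kind. The closest result for vines is due to Spanhel and Kurz [14]. They show that working tree by tree need not give the best simplified approximation to a given distribution, which is a different optimization problem. Rapid alternation is a classical device of Young [17], and our obstruction is related to the failure of Lyapunov's convexity theorem in infinite dimensions [6].

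## 2. Definitions and Preliminaries

Rank correlations, and information relative to the product of the marginals, are unaffected by transforming continuous marginals to uniform ones. We therefore work on $[0,1]^n$ with uniform marginals. We write $I(\mu|\nu)$ for relative information, $\lambda$ for Lebesgue measure on a unit cube of any dimension, and $I(\mu)=I(\mu|\lambda)$.

Let $\mathcal V$ be a regular vine on $n$ elements with trees $T_1,\dots,T_{n-1}$. An edge is written $e=(i,j|D_e)$, and $A_e=\{i,j\}\cup D_e$. The sets $A_e$ and the singletons will be called *blocks*. We use the following standard facts [2, 10].

- The tree $T_k$ has $n-k$ edges, each with $\#D_e=k-1$. Each pair $\{i,j\}$ is the conditioned set of exactly one edge, and distinct edges have distinct sets $A_e$.
- The sets $D_e\cup\{i\}$, $D_e\cup\{j\}$ and, if non-empty, $D_e$ are blocks.
- The edges with $A_e$ contained in a block $S$ form a regular vine $\mathcal V_S$ on $S$.

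It follows that a block containing $i$ and $j$ contains $A_e$ for the edge $e$ with conditioned set $\{i,j\}$.

Any measurable choice of conditional copula densities $c_e(\cdot,\cdot|x_{D_e})$ defines a distribution $\mu$ with uniform marginals and density

$$\prod_e c_e(F_{i|D_e},F_{j|D_e}\,|\,x_{D_e}).$$

Every density with uniform marginals arises in this way, and the marginal on a block $S$ is the corresponding product over $\mathcal V_S$ [1]. The Information Decomposition Theorem of [2] reads

$$I(\mu)=\sum_e E_\mu\, I\big(c_e(\cdot,\cdot|X_{D_e})\big). \tag{2.1}$$

**Definition 1 (specification).** *A* specification *assigns to each edge a Borel function $r_e(x_{D_e})$ with $\sup|r_e|<1$. A* realization *is a distribution with a density and uniform marginals under which, for each $e=(i,j|D_e)$, the rank correlation of $X_i,X_j$ given $X_{D_e}$ is $r_e(X_{D_e})$ almost surely. We write $I^*$ for the infimum of $I$ over all realizations. A* minimizer *is a realization attaining it.*

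Distributions without a density have infinite information, so nothing is lost by excluding them.

**Definition 2 (pattern).** *A* pattern *is a choice of a subset $S_e\subseteq D_e$ for each edge. A specification has this pattern if each $r_e$ depends only on $x_{S_e}$.*

The bivariate problem that we need is of a known type [5, 11, 13]. We include the short argument.

**Lemma 1.** *Let $\alpha,\beta$ be absolutely continuous probability measures on $[0,1]$, and let $h$ be a bounded Borel function on $[0,1]^2$. Suppose that some absolutely continuous coupling of $\alpha$ and $\beta$ gives $xy$ the mean $m$. Among all couplings $\pi$ with $\int xy\,d\pi=m$, the functional $I(\pi|\alpha\otimes\beta)+\int h\,d\pi$ has a unique minimizer. Its density with respect to $\alpha\otimes\beta$ is*

$$a(x)b(y)\exp(\theta xy-h(x,y)), \tag{2.2}$$

*with $\theta\in\mathbb R$ and $\log a$, $\log b$ bounded.*

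**Proof:** For each $\theta$ there is a coupling $\pi_\theta$ of the form (2.2), by [13, Theorem 1]. The marginal equations show that $\log a$ and $\log b$ are bounded. Put $\Phi_\theta(\pi)=I(\pi|\alpha\otimes\beta)+\int(h-\theta xy)\,d\pi$. Every coupling satisfies

$$\Phi_\theta(\pi)=\Phi_\theta(\pi_\theta)+I(\pi|\pi_\theta).$$

So it suffices to find $\theta$ for which $m(\theta):=\int xy\,d\pi_\theta$ equals $m$.

Using this identity twice gives $I(\pi_\theta|\pi_{\theta'})+I(\pi_{\theta'}|\pi_\theta)\le|\theta-\theta'|$. Hence $m(\theta)$ is continuous, by Pinsker's inequality. The extreme values of $\int xy\,d\pi$ are attained only by the two monotone couplings. These are singular, so $m$ lies strictly between the extremes. They are also weak limits of checkerboard couplings, which have finite information. Comparison with the latter shows that $m(\theta)$ tends to the two extremes as $\theta\to\pm\infty$. □

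Taking uniform marginals and $h=0$ gives the minimum information copula $c_r$ with rank correlation $r\in(-1,1)$. Put $J(r)=I(c_r)$. The function $J$ is even and convex, and vanishes only at $0$. It satisfies

$$J(r)\ge\frac{r^2}{18},\qquad J(r)\ge-\frac12\log\frac{\pi e(1-r)}3. \tag{2.3}$$

The first bound is Pinsker's inequality, since $|r|\le3\|c_r-1\|_1$. For the second, let $(U,V)$ have density $c_r$. Then $-J(r)$ is at most the entropy of $U-V$, which has variance $(1-r)/6$. In particular $J$ is an increasing homeomorphism from $[0,1)$ onto $[0,\infty)$.

**Definition 3 (edgewise realization).** *The* edgewise realization *of a specification is the distribution with conditional copulae $c_{r_e(x_{D_e})}$.*

This is the distribution proposed in [2]. Its information is finite, so $I^*<\infty$.

## 3. Specifications that reduce to bivariate problems

Edges whose copulae do not affect the distribution of any relevant conditioning variable can be eliminated. They leave behind a cost function.

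**Lemma 2.** *Let $S$ be a block, and suppose that $r_e$ depends only on $x_{S\cap D_e}$ for each edge $e$ outside $\mathcal V_S$. Put $h(x_S)=\sum_{e\notin\mathcal V_S}J(r_e)$. Then $I^*$ is the infimum of*

$$I(\nu)+\int h\,d\nu \tag{3.1}$$

*over the realizations $\nu$ of the specification on $\mathcal V_S$. Taking the marginal on $S$ is a bijection from the minimizers onto the realizations $\nu$ that minimize (3.1).*

**Proof:** Let $\mu$ be a realization with marginal $\nu$ on $S$. In (2.1) the edges of $\mathcal V_S$ contribute $I(\nu)$. Any other edge contributes at least $\int J(r_e)\,d\nu$, with equality only if its conditional copula is $c_{r_e}$ almost surely. Each $\nu$ has exactly one extension with these copulae. □

**Theorem 1.** *Suppose that each $r_e$ depends on at most one variable, or on two variables joined by an edge of $T_1$. For $\{i,j\}$ in $T_1$, let $h_{ij}(x_i,x_j)$ be the sum of $J(r_e)$ over the edges of the second kind that depend on this pair. Then there is exactly one minimizer. Its copula on an edge $\{i,j\}$ of $T_1$ is*

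$$a_{ij}(x_i)\,b_{ij}(x_j)\exp\big(\theta_{ij}x_ix_j-h_{ij}(x_i,x_j)\big),$$

*where $a_{ij},b_{ij},\theta_{ij}$ are fixed by the marginals and by $r_{ij}$. On all higher edges its copula is $c_{r_e}$.*

*The minimizer is the edgewise realization if and only if each $h_{ij}$ has the form $p(x_i)+q(x_j)+\gamma x_ix_j$ almost everywhere.*

**Proof:** If $r_e$ depends on at most one variable, then $E_\mu J(r_e)$ is the same for all realizations. Hence (2.1) gives

$$I(\mu)\ge\text{const}+\sum_{\{i,j\}\in T_1}\Big(I(\mu_{ij})+\int h_{ij}\,d\mu_{ij}\Big),$$

with equality exactly when all higher copulae are $c_{r_e}$. The copulae $\mu_{ij}$ can be chosen separately, and Lemma 1 applies to each.

If the result equals $c_{r_{ij}}$, comparison of the two expressions (2.2) shows that $h_{ij}$ has the stated form. Conversely, for such an $h_{ij}$ the integral $\int h_{ij}\,d\mu_{ij}$ is fixed by the constraints. □

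Only the first tree has to be changed, so this minimizer can be sampled by the usual vine algorithm.

A second class of exact solutions comes from symmetry. If a density is invariant under the *reflection* $x_i\mapsto1-x_i$, then every conditional rank correlation having $i$ as a conditioned variable is zero, because reflection changes its sign.

**Proposition 1.** *In the setting of Lemma 2, let all correlations on $\mathcal V_S$ be zero, and put $\zeta=\int e^{-h}d\lambda$. Suppose that $h$ is invariant under each reflection and that $e^{-h}/\zeta$ has uniform marginals. Then there is exactly one minimizer, its marginal density on $S$ is $e^{-h}/\zeta$, and $I^*=-\log\zeta$. The edgewise realization has information $\int h\,d\lambda$.*

**Proof:** Expression (3.1) equals $I(\nu\,|\,e^{-h}/\zeta)-\log\zeta$, and $e^{-h}/\zeta$ realizes the specification on $\mathcal V_S$. The edgewise realization has marginal $\lambda$ on $S$. □

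**Example 1.** Let $i,j\in D_e$. Put $r_e=R\ne0$ where $\sigma(x_i)\ne\sigma(x_j)$, and let all correlations be zero otherwise. Proposition 1 applies with $S=D_e$ and $\zeta=(1+e^{-J(R)})/2$. This proves (1.1).

## 4. Specifications with many minimizers or none

### 4.1. *The construction*

Fix $t\in[0,1)$, $R\in(0,1)$ and an integer $L\ge1$. Put $M=LJ(R)$ and $\tau=(2(1-t)/3)^{1/3}$. Throughout this section we assume that

$$2\log\cosh(M/2)>M\tau. \tag{4.1}$$

The ratio of the left side to $M$ increases with $M$. Using this and (2.3), one checks that (4.1) holds in each of the following cases:

- any $R$ and $L$, with $t$ sufficiently close to $1$;
- $L=1$ and $R=t=0.97$, where $M>1.2$ and $\tau<0.272$;
- $t=0$ and $M\ge12$.

Choose $\gamma\in(0,\frac12)$ with $2\log\cosh(M/2)>M(\tau+8\gamma)$. Put $\Lambda=[0,\frac12-\gamma]$ and $\Gamma=(\frac12-\gamma,\frac12+\gamma)$. Take a $C^\infty$ function $\varphi:[0,1]\to[-1,1]$ equal to $-1$ on $\Lambda$ and to $1$ on $[\frac12+\gamma,1]$, and define

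$$\chi(x,y)=\tfrac12\big(1+\varphi(x)\varphi(y)\big),\qquad h=L\,J(R\chi).$$

The function $h$ is continuous and symmetric, and $0\le h\le M$. It does not vary with $x$ while $x\in\Lambda$. If neither $x$ nor $y$ lies in $\Gamma$, then $h=0$ when exactly one of them lies in $\Lambda$, and $h=M$ otherwise.

For a distribution $P$ of $(X,Y)$ on the unit square put

$$K(P)=I(P)+\int h\,dP$$

if $P$ has a density and rank correlation $t$, and $K(P)=\infty$ otherwise. If $P$ has marginal densities $f,g$ and copula $c$, then $I(P)=I(f)+I(g)+I(c)$. Let $P'$ be the distribution of $(Y,X)$, so that $K(P')=K(P)$.

Call a probability measure $\Pi$ on the space of such distributions *balanced* if $\int P\,d\Pi(P)$ has uniform marginals. Put

$$v_1=J(t)+M(1-\tau-4\gamma).$$

The next lemma shows that it pays to treat $X$ and $Y$ differently.

**Lemma 3.**

1. *If $\Pi$ is balanced and $P(X\in\Lambda)=P(Y\in\Lambda)$ for $\Pi$-almost every $P$, then $\int K\,d\Pi\ge v_1$.*
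2. *There is a $P$ with $K(P)<v_1$ such that $(P+P')/2$ has uniform marginals.*

**Proof:** 1. Let $K(P)<\infty$ and $P(X\in\Lambda)=P(Y\in\Lambda)=p$. Let $U,V$ be the probability integral transforms of $X,Y$ under $P$. Let $W$ be the event that exactly one of $X,Y$ lies in $\Lambda$, and let $w=P(W)$.

On $W$ the number $p$ separates $U$ from $V$, so $|U-V|=|U-p|+|V-p|$. Since $U$ is uniform, $E(|U-p|1_W)\ge w^2/4$, and the same holds for $V$. By the Cauchy-Schwarz inequality,

$$(w^2/2)^2\le w\,E(U-V)^2=w(1-t)/6.$$

Thus $w\le\tau$, and

$$K(P)\ge J(t)+M\big(1-\tau-P(X\in\Gamma)-P(Y\in\Gamma)\big).$$

Now integrate with respect to $\Pi$.

2\. Put $m=\tanh(M/2)$. Let $f$ equal $1+m$ on $[0,\frac12]$ and $1-m$ elsewhere. Let $g=2-f$, and join these marginals by $c_t$. Then $P(X\le\frac12<Y)\ge m$, so $\int h\,dP\le M(1-m+4\gamma)$. Also $I(f)=I(g)=mM/2-\log\cosh(M/2)$. Therefore

$$K(P)\le J(t)+M(1+4\gamma)-2\log\cosh(M/2)<v_1.\qquad\square$$

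We now place $h$ on a vine. Let $e_0=(i,j|D)$ be an edge with $D\ne\emptyset$, and let $e_1,\dots,e_L$ be distinct edges whose conditioning sets contain $i$ and $j$. These conditioning sets contain the block $S=A_{e_0}$, so $e_1,\dots,e_L$ lie outside $\mathcal V_S$. Prescribe

$$r_{e_0}=t,\qquad r_{e_1}=\dots=r_{e_L}=R\chi(x_i,x_j),\qquad r_e=0\ \text{ otherwise}. \tag{4.2}$$

Write $X=X_i$, $Y=X_j$ and $Z=X_D$. For a realization $\nu$ on $\mathcal V_S$, let $P_z$ be the distribution of $(X,Y)$ given $Z=z$. By Lemma 2, the quantity to be minimized is

$$I(\nu_Z)+E_\nu K(P_Z). \tag{4.3}$$

### 4.2. *Failure of uniqueness*

**Theorem 2.** *Under (4.1), the specification (4.2) has a continuum of minimizers.*

**Proof:** The function $K$ is lower semicontinuous for weak convergence. Indeed, $I$ is lower semicontinuous, $h$ is continuous, and rank correlations converge whenever the limit has a density. The balanced measures form a compact set, so some balanced $\Pi$ minimizes $\int K\,d\Pi$. For any realization the distribution of $P_Z$ is balanced. Hence this minimum is a lower bound for (4.3).

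By Lemma 3(2) the minimum is less than $v_1$. A balanced point mass sits at a copula, and so has value at least $v_1$ by Lemma 3(1). Thus $\Pi$ is not a point mass.

Take a Borel map $z\mapsto P_z$ on $[0,\frac12]^D$ that carries the uniform distribution to $\Pi$, and extend it to $[0,1]^D$ by reflections. The distribution $P_z(dx,dy)\,dz$ has uniform marginals and meets the constraint on $e_0$. Every other edge of $\mathcal V_S$ has a conditioned variable in $D$, so its correlation vanishes by reflection. This distribution is therefore a realization, and it attains the lower bound.

Finally, choose a Borel set $\mathcal B$ with $0<\Pi(\mathcal B)<1$. Its preimage under the map can be prescribed to be any Borel subset of $[0,\frac12]^D$ with uniform probability $\Pi(\mathcal B)$. Subsets that differ by more than a null set give different minimizers. □

### 4.3. *Failure of existence*

Now let $e_0$ belong to $T_2$. Then $Z$ is a single uniform variable, and $\mathcal V_S$ consists of $e_0$ and two edges of $T_1$. Modify (4.2) on those two edges by prescribing

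$$r(X,Z)=r(Y,Z)=s. \tag{4.4}$$

Let $v(s)$ be the resulting value of $I^*$. It is the infimum of $\int_0^1K(P_z)\,dz$ over families for which $P_z(dx,dy)\,dz$ has uniform marginals and satisfies (4.4).

An average of two distributions with rank correlation $t$ need not have rank correlation $t$. However, alternating rapidly between them achieves the same effect on the marginals.

**Lemma 4.** *Let $P^0_z,P^1_z$ be measurable families, and let $0\le\alpha\le1$ and $|s|<1$. Suppose that $(\alpha P^1_z+(1-\alpha)P^0_z)\,dz$ has uniform marginals and satisfies (4.4). Then*

$$v(s)\le\alpha\int K(P^1_z)\,dz+(1-\alpha)\int K(P^0_z)\,dz.$$

*In particular, $v$ is convex.*

**Proof:** We may assume that $0<\alpha<1$ and that both integrals are finite. Define $\nu_m$ by using $P^1_z$ when the fractional part of $mz$ is less than $\alpha$, and $P^0_z$ otherwise. As $m\to\infty$, $\nu_m$ converges weakly to the mixture, and its cost converges to the right side. It remains to restore the constraints at a cost $o(1)$.

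First replace $X$ and $Y$ by their probability integral transforms under $\nu_m$. This makes the marginals uniform, preserves the conditional copulae, and does not increase the information. The two transforms converge uniformly to the identity. So $\int h$ changes by $o(1)$, and both rank correlations with $Z$ tend to $s$.

Next fix $-1<s_-<s<s_+<1$. Keeping the conditional copulae, replace the conditional density $f_z$ of $X$ by

$$(1-\delta_m)f_z+\delta_m\,c_{s_\pm}(\cdot,z).$$

The marginal of $X$ stays uniform. We can choose the sign and $\delta_m\to0$ so that $r(X,Z)=s$ exactly. By convexity the information increases by at most $\delta_mJ(s_\pm)$. The conditional distribution functions move by at most $\delta_m$, so the conditional quantile functions move by at most $\delta_m$ in $L^1$. Since $h$ is uniformly continuous, $\int h$ again changes by $o(1)$. The same adjustment is then made to $Y$. □

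**Theorem 3.** *Assume (4.1), and let $e_0$ belong to $T_2$. For all $s$ in some non-empty open interval, the specification (4.2), modified by (4.4), has no minimizer.*

**Proof:** Lemmas 3(2) and 4 give $v(0)<v_1$. The function $v$ is finite and convex on $(-1,1)$, and $v(s)\ge J(s)\to\infty$ as $s\to1$. Hence

$$v(0)<v(s)<v_1 \tag{4.5}$$

for all $s$ in some open interval of positive numbers. Fix such an $s$, and suppose that a family $P_z$ attains $v(s)$. Write $f_z,g_z$ for its marginal densities, and put

$$p(z)=\int_\Lambda f_z,\qquad q(z)=\int_\Lambda g_z.$$

We shall repeatedly use one observation. Changing $f_z$ and $g_z$ on $\Lambda$, while keeping $p(z)$, $q(z)$ and the copula of $P_z$, does not change $\int h\,dP_z$. To see this, represent $X$ and $Y$ by their quantile functions. The change moves each variable only within $\Lambda$, and $h$ is unaffected by such moves.

*Step 1: the two conditional densities have a common exponential shape on $\Lambda$.* Consider the measure $(f_z(x)+g_z(x))\,dx\,dz$ on $\Lambda\times[0,1]$. Among measures with the same marginals and the same integral of $xz$, take the one of least information. By Lemma 1, after normalizing the mass, it has the form

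$$(p(z)+q(z))\,\ell_z(x)\,dx\,dz,\qquad \ell_z(x)=a(x)b(z)e^{\theta xz}.$$

Here $\log a$ and $\log b$ are bounded, and $\ell_z$ is a probability density on $\Lambda$ for almost every $z$ with $p(z)+q(z)>0$.

On $\Lambda$ replace $f_z$ by $p(z)\ell_z$ and $g_z$ by $q(z)\ell_z$, keeping the copula. Call the result $Q_z$. This family need not be a realization. But $\frac12(Q_z+Q_z')\,dz$ has uniform marginals and satisfies (4.4), so Lemma 4 gives

$$\int K(P_z)\,dz=v(s)\le\int K(Q_z)\,dz. \tag{4.6}$$

On the other hand, integrating over $\Lambda\times[0,1]$,

$$\iint\Big(f\log\frac fp+g\log\frac gq\Big)\ \ge\ \iint(f+g)\log\frac{f+g}{p+q}\ \ge\ \iint(p+q)\,\ell\log\ell.$$

The first inequality is the log-sum inequality, and the second is the definition of $\ell$. The difference between the outer terms is $\int K(P_z)\,dz-\int K(Q_z)\,dz$. By (4.6) both inequalities are equalities. The equality cases give

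$$f_z(x)=p(z)\ell_z(x),\qquad g_z(x)=q(z)\ell_z(x)\qquad\text{a.e. on }\Lambda\times[0,1].$$

*Step 2: $\theta\ne0$.* Suppose that $\theta=0$. As $X$ is uniform, $a$ is then constant, and $f_z(x)=p(z)/|\Lambda|$ on $\Lambda$. Let $\bar x$ be the midpoint of $\Lambda$, and let $\bar z=\int zp\,dz/\int p\,dz$. On $\Lambda$ multiply $f_z(x)$ by

$$1+\eta(x-\bar x)(z-\bar z),$$

with $\eta>0$ small. This preserves $p(z)$ and the marginal of $X$, and raises $r(X,Z)$ by a positive constant times $\eta$. The information changes by $O(\eta^2)$, because the first-order term vanishes on integration over $x$.

Treating $g_z$ likewise, and scaling the two perturbations to match, we obtain $v(s+\eta)\le v(s)+O(\eta^2)$. But convexity gives

$$v(s+\eta)\ge v(s)+\eta\,\frac{v(s)-v(0)}s,$$

and the last fraction is positive by (4.5). This is a contradiction.

*Step 3: the marginals force symmetry.* Since $X$ and $Y$ are both uniform, Step 1 gives

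$$\int_0^1(p(z)-q(z))\,b(z)\,e^{\theta xz}\,dz=0\qquad\text{for almost all }x\in\Lambda.$$

The left side is an entire function of $x$, so it vanishes identically. As $\theta\neq0$, all moments of $(p-q)b$ are zero. Hence $p=q$ almost everywhere. Lemma 3(1) now gives $v(s)\ge v_1$, contrary to (4.5). □

**Example 2.** On the vine with first tree $1-2-3-4-5$, take

$$r_{23}=r_{34}=s,\qquad r_{24|3}=0.97,\qquad r_{15|234}=0.97\,\chi(x_2,x_4),$$

and let the other six correlations be zero. There is a continuum of minimizers when $s=0$, and there is none for an interval of values of $s$. By the first case of (4.1), $r_{15|234}$ can be made arbitrarily small in this example, provided that $r_{24|3}$ is taken close enough to $1$.

## 5. The Classification Theorem

The results so far combine as follows.

**Theorem 4 (Classification Theorem).** *Fix a regular vine and a pattern $(S_e)$.*

1. *The edgewise realization is a minimizer for every specification with this pattern if and only if $\#S_e\le1$ for all $e$. Otherwise its excess information is unbounded over such specifications.*
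2. *Every specification with this pattern has exactly one minimizer if and only if each $S_e$ has at most one element or is an edge of $T_1$. Otherwise some $C^\infty$ specification with this pattern has a continuum of minimizers.*
3. *If some $S_e$ contains the conditioned set of an edge of $T_2$, then some $C^\infty$ specification with this pattern has no minimizer.*

**Proof:** Sufficiency in (1) and (2) is Theorem 1. The rest of (1) is Example 1.

If the condition in (2) fails, some $S_e$ contains two elements that are not neighbours in $T_1$, because a tree has no triangle. These form the conditioned set of an edge $e_0$ with non-empty conditioning set. Apply Theorem 2 with $L=1$ and $e_1=e$. Statement (3) follows in the same way from Theorem 3. □

**Corollary 1.** *Let $1\le k\le n-1$. Consider all specifications on a given regular vine that are constant on the trees above $T_k$.*

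- *If $k\le2$, the edgewise realization is always the unique minimizer.*
- *If $k=3$, there is always a unique minimizer, given by Theorem 1, but it need not be the edgewise realization.*
- *If $k\ge4$, there are $C^\infty$ specifications with a continuum of minimizers and others with none.*

**Proof:** Conditioning sets in $T_2$ are singletons. Those in $T_3$ are blocks of size two, that is, edges of $T_1$. Those in $T_4$ are blocks of size three, and so contain the conditioned set of an edge of $T_2$. □

## 6. Complexity of the minimum information problem

One attraction of the edgewise realization is that it is quickly sampled. The true minimizer need not be, even when it is unique. To show this we let many edges depend on the same few variables.

**Lemma 5.** *For $2\le m\le n-2$, some block of size $m$ is contained in $D_e$ for at least $(n-m)(n-m-1)/6$ edges $e$.*

**Proof:** There are $n-1-d$ edges with $\#D_e=d$. For $d\ge m$, each such $D_e$ contains $d-m+1$ blocks of size $m$. The number of incidences is therefore

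$$\sum_{d=m}^{n-2}(n-1-d)(d-m+1)=\binom{n-m+1}3.$$

Divide by the number $n-m+1$ of blocks of size $m$. □

Define the *colour* of $x\in[0,1]$ by $\kappa(x)=\max(1,\lceil3|2x-1|\rceil)$. It is invariant under reflection, and each of its three values has probability $\frac13$. Call a specification *elementary* if each $r_e$ is either zero or $\frac12\,1\{\kappa(x_i)=\kappa(x_j)\}$ for two elements $i,j\in D_e$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and any sequence of regular vines $\mathcal V_n$ on $n$ elements that can be constructed in time polynomial in $n$. Consider elementary specifications on these vines that have a unique minimizer.*

1. *It is NP-hard to distinguish $I^*\le n^\varepsilon$ from $I^*\ge n^{2-\varepsilon}$.*
2. *Unless NP = RP, no randomized polynomial-time algorithm samples $(\kappa(X_1),\dots,\kappa(X_n))$ under the minimizer to within total variation distance $1/3$ for all such specifications.*

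**Proof:** We reduce from graph 3-colourability [8]. Given a graph on $m$ vertices, with $m$ large, put $n=m^k$ for a fixed integer $k>2/\varepsilon$. Identify the vertices with the elements of a block $S$ as in Lemma 5, and put

$$L=\Big\lfloor\frac{(n-m)(n-m-1)}{6m^2}\Big\rfloor.$$

To each edge $\{i,j\}$ of the graph assign $L$ different vine edges $e$ with $S\subseteq D_e$, using no vine edge twice. Give them the correlation $\frac12\,1\{\kappa(x_i)=\kappa(x_j)\}$, and let all other correlations be zero.

The function $h$ of Lemma 2 is $LJ(\frac12)$ times the number of monochromatic graph edges. It is invariant under reflections. It is also invariant under permutations of the colours, so $e^{-h}/\zeta$ has uniform marginals. By Proposition 1 the minimizer is unique and $I^*=-\log\zeta$.

If the graph is 3-colourable, then $\zeta\ge3^{-m}$, so $I^*\le m\log3\le n^\varepsilon$. If not, then $I^*\ge LJ(\frac12)\ge n^{2-\varepsilon}$. This proves (1).

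In the colourable case the minimizer produces an improper colouring with probability at most $3^me^{-LJ(1/2)}$, which tends to zero. A sampler as in (2) would thus find a proper colouring with probability at least $1/2$, and its output can be checked. □

The gap in (1) is nearly the largest possible, since (2.1) gives $I^*\le\binom n2J(\frac12)$ for every elementary specification.

## 7. Generic and weak specifications

We finish with two positive results, valid on every regular vine.

### 7.1. *Generic specifications*

We use Stegall's variational principle [15], [12, Chapter 5], in the following form. Let $C$ be a non-empty weakly compact convex subset of a Banach space, and let $\Phi$ be a bounded, norm lower semicontinuous function on $C$. Then there are continuous linear functionals $g$ of arbitrarily small norm such that $\Phi+g$ has a *strong minimum* on $C$. This means that there is a minimum point, and every minimizing sequence converges to it in norm.

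**Theorem 6.** *Let $n\ge3$, and fix the correlations on all edges except the top edge $e$. The functions $r_e$ for which there is exactly one minimizer include a dense $G_\delta$ subset of the open unit ball of $L^\infty([0,1]^{D_e})$.*

**Proof:** Let $i$ be a conditioned variable of $e$. The complement of $\{i\}$ is a block, and so contains $A_{e'}$ for every edge $e'$ not having $i$ as a conditioned variable. Thus $i$ lies in no conditioning set, and Lemma 2 applies with $S=D_e$.

Define $\Phi$ on $L^1([0,1]^S)$ to equal (3.1) on realizations and $\infty$ elsewhere. The realizations form a closed set. Indeed, $L^1$ convergence implies, along a subsequence, $L^1$ convergence of almost all conditional densities. Hence $\Phi$ is lower semicontinuous.

The densities with $I\le I^*+3$ form a closed, convex and uniformly integrable set $C$, which is therefore weakly compact. Apply Stegall's principle to $\min(\Phi,I^*+3)$ on $C$, obtaining $g\in L^\infty$ with $\|g\|<\delta<1$. Near-minimizers of the perturbed problem have $\Phi<I^*+3$, whether or not we truncate, and they lie in $C$ because $h\ge0$. So $\Phi(\nu)+\int g\,d\nu$ has a strong minimum on $L^1$.

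Define $\tilde r_e$ by $J(\tilde r_e)=J(r_e)+g+\delta$, with the sign of $r_e$, taken positive where $r_e=0$. Replacing $r_e$ by $\tilde r_e$ adds $\int g\,d\nu+\delta$ to $\Phi$. Moreover $\|\tilde r_e-r_e\|_\infty\to0$ as $\delta\to0$. Thus the functions $r_e$ giving a strong minimum are dense.

Let $U_m$ be the set of $r_e$ for which some set $\{\Phi<I^*+\eta\}$, with $\eta>0$, has diameter less than $1/m$. We have shown that $U_m$ is dense. It is open, since a small uniform change in $r_e$ changes $h$ uniformly little. On $\bigcap_mU_m$, which is dense by Baire's theorem, every minimizing sequence is Cauchy. Its limit is the unique minimizer. □

### 7.2. *Weak specifications*

**Theorem 7.** *There is an absolute constant $c>0$ such that, on any regular vine on $n$ elements, a specification with $|r_e|\le cn^{-4}$ for all $e$ has exactly one minimizer. For fixed $n$, the information of the edgewise realization exceeds $I^*$ by $O(\max_e\|r_e\|_\infty^4)$.*

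**Proof:** The rank correlation of a bivariate distribution $P$ with a density is $\rho(P)=\int\omega\,dP^{\otimes3}$, where $\omega$ is the symmetrization of $3\,\mathrm{sgn}(x_1-x_2)\,\mathrm{sgn}(y_1-y_3)$. Put

$$\psi_P=3\int\omega(\cdot,w_2,w_3)\,dP(w_2)\,dP(w_3)-3\rho(P).$$

Then $\int\psi_P\,dP=0$. Expanding the cubic and using Pinsker's inequality gives

$$\Big|\rho(Q)-\rho(P)-\int\psi_P\,dQ\Big|\le15\|Q-P\|_1^2\le30\,I(Q|P). \tag{7.1}$$

For $P=\lambda$ we have $\psi_P=\psi^0:=3(2x-1)(2y-1)$, and $\int(\psi^0)^2d\lambda=1$.

For $u\in L^\infty([0,1]^n)$ let $\mu_u$ have density proportional to $e^u$. For $e=(i,j|D_e)$, let $\rho_e(u)$ and $\psi_e(u)$ be $\rho(P)$ and $\psi_P(x_i,x_j)$, where $P$ is the conditional distribution of $(X_i,X_j)$ given $x_{D_e}$ under $\mu_u$. Write $\psi_e^0=\psi^0(x_i,x_j)$. We seek a realization $\mu_u$ with

$$u=\sum_ia_i(x_i)+\sum_e\theta_e(x_{D_e})\,\psi_e(u),\qquad\int a_i\,d\lambda=0. \tag{7.2}$$

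The marginal densities, $\rho_e(u)$ and $\psi_e(u)$ are formed from $e^u$ by integrating against bounded kernels and dividing by conditional integrals of $e^u$. They are thus smooth maps into $L^\infty$, whose first two derivatives are bounded by absolute constants on $\|u\|\le1$. The $i$-th marginal density is $1+\pi_iu+N_i(u)$, and $\rho_e(u)=\pi_eu+N_e(u)$, where

$$\pi_iu=E_\lambda(u|x_i)-E_\lambda u,\qquad\pi_eu=E_\lambda(u\psi_e^0|x_{D_e}),$$

and $N_i,N_e$ vanish to second order at $0$.

We claim that $\pi_i$ and $\pi_e$ send $\sum a_i+\sum\theta_e\psi_e^0$ to $a_i$ and $\theta_e$ respectively. If $e\ne e'$, one of these edges has a conditioned variable outside the set $A$ of the other, since otherwise $A_e=A_{e'}$. Integrating over that variable gives $\pi_e(\theta_{e'}\psi^0_{e'})=0$. The other cross terms vanish in the same way, which proves the claim.

Let $w=(a,\theta,\xi)$, with each $a_i$ of mean zero, $\xi\in L^\infty([0,1]^n)$, and norm $\sum\|a_i\|+\sum\|\theta_e\|+\|\xi\|$. Put

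$$u=\sum a_i+\sum\theta_e\psi_e^0+\xi,\qquad \Xi=\sum\theta_e(\psi_e(u)-\psi_e^0),$$

and consider the map

$$w\mapsto\big((-\pi_i\Xi-N_i(u))_i,\ (r_e-\pi_e\Xi-N_e(u))_e,\ \Xi\big).$$

It sends $0$ to a point of norm $\sum\|r_e\|$. On a ball of radius $\delta\le\frac13$ its Lipschitz constant is at most $Cn^2\delta$, with $C$ absolute. Take $\delta=2\sum\|r_e\|\le cn^{-2}$. For small $c$ the map is a contraction of this ball into itself. By the claim, its fixed point gives a realization $\mu=\mu_u$ satisfying (7.2), with $\sum\|\theta_e\|\le\delta$.

Let $\nu$ be any realization of finite information. Then

$$I(\nu)-I(\mu)=I(\nu|\mu)+\int u\,d\nu-\int u\,d\mu.$$

By (7.2), $\int u\,d\mu=0$ and $\int a_i\,d\nu=0$. The distributions $\mu$ and $\nu$ have the same conditional rank correlations. So (7.1) and the chain rule for relative information give

$$\Big|\int\theta_e\psi_e(u)\,d\nu\Big|\le30\|\theta_e\|\,I(\nu|\mu).$$

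For $\delta\le1/60$ it follows that

$$\tfrac12I(\nu|\mu)\le I(\nu)-I(\mu)\le\tfrac32I(\nu|\mu). \tag{7.3}$$

Hence $\mu$ is the unique minimizer.

Finally fix $n$. The fixed point equation shows that $\mu$ has density $1+\sum r_e\psi_e^0+O(\delta^2)$, uniformly. The case $n=2$ gives $c_r=1+r\psi^0+O(r^2)$. The edgewise realization therefore has density $1+O(\delta)$, and its conditional distribution functions are within $O(\delta)$ of the identity. Substituting these in the product formula shows that its density has the same expansion as that of $\mu$. Its information relative to $\mu$ is thus $O(\delta^4)$, and (7.3) completes the proof. □

The fourth power cannot be improved for $n\ge4$, by Example 1 and (2.3). Nor can the bound on the correlations be made independent of the dimension.

**Corollary 2.** *Every regular vine on $n>40$ elements carries a $C^\infty$ specification with $0\le r_e\le36/(n-4)$ for all $e$ that has a continuum of minimizers.*

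**Proof:** By Lemma 5, some edge $e_0$ of $T_2$ has $A_{e_0}\subseteq D_e$ for $L\ge(n-3)(n-4)/6$ edges $e$. Take $t=0$ and $R=36/(n-4)$. Then $M\ge LR^2/18\ge12$ by (2.3), so Theorem 2 applies. □

## 8. Conclusions

The edge-by-edge construction of [2] remains the least informative one when each correlation is constant or depends on a single variable. Dependence on two neighbours in the first tree can be accommodated by reweighting the first-tree copulae. No larger pattern guarantees that the minimum information principle selects one distribution. With five or more variables and unrestricted conditioning it may select none. A unique minimizer does exist for generic and for sufficiently weak specifications, although uniqueness alone does not make it tractable.

Two questions are left open. The first is whether minimizers always exist for patterns that fail the condition of Theorem 4(2) but are not covered by Theorem 4(3). The second is the size of the correlations at which existence or uniqueness first fails, which we have located only between the orders $n^{-4}$ and $n^{-1}$.

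## REFERENCES

[1] Bedford, T. and Cooke, R.M., "Probability density decomposition for conditionally dependent random variables modeled by vines", *Ann. Math. Artif. Intell.*, 32, 245-268, 2001.

[2] Bedford, T. and Cooke, R.M., "Vines - a new graphical model for dependent random variables", *Ann. Statist.*, 30, 1031-1068, 2002.

[3] Bedford, T., Daneshkhah, A. and Wilson, K.J., "Approximate uncertainty modeling in risk analysis with vine copulas", *Risk Analysis*, 36, 792-815, 2016.

[4] Bedford, T. and Wilson, K.J., "On the construction of minimum information bivariate copula families", *Ann. Inst. Statist. Math.*, 66, 703-723, 2014.

[5] Csiszár, I., "I-divergence geometry of probability distributions and minimization problems", *Ann. Probab.*, 3, 146-158, 1975.

[6] Diestel, J. and Uhl, J.J., *Vector Measures*, American Mathematical Society, Providence, 1977.

[7] van Fraassen, B.C., "A problem for relative information minimizers in probability kinematics", *British J. Philos. Sci.*, 32, 375-379, 1981.

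[8] Garey, M.R. and Johnson, D.S., *Computers and Intractability*, Freeman, San Francisco, 1979.

[9] Kenyon, R., Král', D., Radin, C. and Winkler, P., "Permutations with fixed pattern densities", *Random Structures and Algorithms*, 56, 220-250, 2020.

[10] Kurowicka, D. and Cooke, R.M., *Uncertainty Analysis with High Dimensional Dependence Modelling*, Wiley, Chichester, 2006.

[11] Meeuwissen, A.M.H. and Bedford, T., "Minimally informative distributions with given rank correlation for use in uncertainty analysis", *J. Statist. Comput. Simul.*, 57, 143-174, 1997.

[12] Phelps, R.R., *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.

[13] Sei, T. and Yano, K., "Minimum information dependence modeling", arXiv:2206.06792.

[14] Spanhel, F. and Kurz, M.S., "The partial vine copula: A dependence measure and approximation based on the simplifying assumption", arXiv:1510.06971.

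[15] Stegall, C., "Optimization of functions on certain subsets of Banach spaces", *Math. Ann.*, 236, 171-176, 1978.

[16] Sukeda, I. and Sei, T., "On the minimum information checkerboard copulas under fixed Kendall's rank correlation", arXiv:2306.01604.

[17] Young, L.C., *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
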